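\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\bn}{\boldsymbol\nu}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Exponential convergence of MS-GFEM for convection-diffusion\\
from a single test function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exponential convergence theorem of Holbach, Bastian and Scheichl
for the multiscale spectral generalized finite element method (MS-GFEM). The setting is theirs:
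steady convection-diffusion in conservation form on a bounded Lipschitz domain in dimension
$d\in\{2,3\}$, with bounded, symmetric, uniformly elliptic diffusion, a Lipschitz velocity field,
Dirichlet and outflow boundary conditions, and subdomains that are truncated concentric cubes.
The theorem states that the local eigenvalues satisfy $\sqrt{\lambda_N}\le Ce^{-cN^{1/d}}$ once
$N$ exceeds a threshold. We test the equation with one exponentially weighted function and absorb
the resulting terms by Poincar\'e's inequality. No sequence of nested domains, iteration, or
determinant estimate is needed. Only the threshold depends on the velocity field.

We also deduce the global error bound, for coercive or sufficiently resolved problems, and the
convergence of the MS-GFEM iteration, for coercive problems. All results concern the continuous
setting.
\end{abstract}

\section{Introduction}

The transport of heat or solutes through a heterogeneous medium is described by
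convection-diffusion equations with rough coefficients. Their discretizations are large and
non-symmetric, and domain decomposition solvers for them need coarse spaces adapted to the
coefficients. The multiscale spectral generalized finite element method (MS-GFEM)
\cite{BL,MSD} builds such spaces from eigenproblems posed on local solutions of the homogeneous
equation. Holbach, Bastian and Scheichl \cite{HBS} use it to precondition problems with high
P\'eclet number, following the treatment of pure diffusion in \cite{SMS}. Their central
theoretical result, \cite[Theorem~3.5]{HBS}, is that the local eigenvalues decay like
$\exp(-cN^{1/d})$. The exponential convergence of the method and of the associated iteration
both rest on it.

The established proofs of such bounds pass through a growing number of domains nested between a
subdomain and its oversampling domain. Bebendorf and Hackbusch \cite{BH} and Babu\v ska and
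Lipton \cite{BL} alternate a Caccioppoli inequality with a finite-dimensional approximation on
each of them. Ma \cite{Ma} refined this scheme to reach the exponent $1/d$ in an abstract
framework, and the proof in \cite{HBS} verifies the hypotheses of that framework. The shortest
proof we know of is the recent one by Hauck, Ma and Peterseim \cite{HMP}, for pure diffusion.
It establishes an energy contraction on each layer and combines the layers through Gram
determinants and Hadamard's inequality, following Li and Wang \cite{LW}. This yields the better
exponent $1/(d-1)$, which \cite{HMP} attributes first to a manuscript of K.~Jin. Convection and
outflow boundaries are not treated in \cite{HMP}.

For the theorem of \cite{HBS}, the layers can be dispensed with. Here is the whole argument for
pure diffusion on interior cubes $\omega\subset\omega^*$, where $\omega^*$ has side $H^*$. Let
$\norm{\cdot}_{a,D}$ be the energy seminorm on $D$ and $\alpha$ the contrast of the diffusion
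tensor $A$. Take a $1$-Lipschitz function $\rho$ that vanishes on $\partial\omega^*$ and equals
a constant $\tau>0$ on $\omega$. For an $A$-harmonic function $u$, put $w=e^{k\rho}u$. Testing
the equation with $(e^{2k\rho}-1)u$ gives
\begin{equation}\label{eq:model}
 \norm{w}_{a,\omega^*}^2=\norm{u}_{a,\omega^*}^2
 +k^2\int_{\omega^*}w^2\,A\nabla\rho\cdot\nabla\rho .
\end{equation}
Cut $\omega^*$ into $m^d$ equal cubes and require $w$ to have mean zero on each. For
$k=\pi m/(2H^*\sqrt\alpha)$, Poincar\'e's inequality bounds the last term by
$\frac14\norm{w}_{a,\omega^*}^2$. Hence
\[
 e^{k\tau}\norm{u}_{a,\omega}\le\norm{w}_{a,\omega^*}\le2\norm{u}_{a,\omega^*}.
\]
Thus $m^d$ linear conditions on $u$ gain a factor $e^{-cm}$, and the min-max principle turns this
into the decay of the eigenvalues. Convection only adds lower-order terms to \eqref{eq:model},
and these are absorbed in the same step.

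The ingredients are classical. Identity \eqref{eq:model} is a form of Agmon's weighted energy
identity \cite{Agmon}. That vanishing local averages force exponential decay is the mechanism
behind the localized orthogonal decomposition \cite{MP} and gamblets \cite{Owhadi}, and such
decay has been used to bound $n$-widths in \cite[Section~6.3]{FHKP}. Counting local averages to
bound a dimension appears in \cite{Kleiner} and in \cite{HMP}. What we add is to impose the
conditions on the weighted function $w$ rather than on $u$, so that a single absorption
completes the proof. We have not found this argument in the literature on these eigenproblems.

The contributions of this paper are:
\begin{enumerate}
\item a self-contained proof of \cite[Theorem~3.5]{HBS}, including subdomains that meet the
boundary and velocity fields that are not divergence-free;
\item explicit constants, which recover the dependence on the coefficients and on the oversampling
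size in \cite[Remark~3.6]{HBS} and remove the P\'eclet number from the prefactor; and
\item direct derivations of the global error bound (coercive or sufficiently resolved problems)
and of the convergence of the iteration (coercive problems).
\end{enumerate}
The exponent remains $1/d$; we do not extend the exponent of \cite{HMP} to convection.

Section~\ref{sec:model} fixes the equations and notation. Section~\ref{sec:local} contains the
complete proof of the main theorem, and Section~\ref{sec:global} draws the consequences for the
global method.

\section{Governing equations}\label{sec:model}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $\bn$.
Up to a null set, its boundary is the disjoint union of a Dirichlet part $\Gamma_D$ and an
outflow part $\Gamma_O$. The equation is $\Div(-A\nabla u+\bb u)=f$, with $u$ prescribed on
$\Gamma_D$ and $A\nabla u\cdot\bn$ prescribed on $\Gamma_O$. The tensor
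$A\in L^\infty(\Omega;\R^{d\times d})$ is symmetric, $\bb\in W^{1,\infty}(\Omega;\R^d)$, and
\[
 \amin|\xi|^2\le A\xi\cdot\xi\le\amax|\xi|^2\quad(\xi\in\R^d),\qquad
 \amin>0,\qquad \bb\cdot\bn\ge0\ \text{ on }\Gamma_O .
\]
For $D\subseteq\Omega$, we write $\norm{\cdot}_D$ for the $L^2(D)$ norm and set
\[
 a_D(u,v):=\int_DA\nabla u\cdot\nabla v,\qquad
 B_D(u,v):=a_D(u,v)-\int_Du\,\bb\cdot\nabla v+\int_{\Gamma_O\cap\partial D}uv\,\bb\cdot\bn ,
\]
and $\norm{u}_{a,D}^2:=a_D(u,u)$. The space $H^1_D(\omega)$ consists of the functions in
$H^1(\omega)$ that vanish on $\Gamma_D\cap\partial\omega$. Put $V:=H^1_D(\Omega)$, $a:=a_\Omega$
and $B:=B_\Omega$. After the Dirichlet data have been subtracted, the problem is to find
$u^e\in V$ with $B(u^e,\cdot)=F$ for a given $F\in V'$. The coefficients enter our estimates
through the contrast and an inverse length,
\[
 \alpha:=\frac{\amax}{\amin},\qquad
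 \mu:=\frac{\norm{\bb}_\infty}{\sqrt{\amin\amax}}
 +\Big(\frac{\norm{\Div\bb}_\infty}{\amin}\Big)^{1/2}.
\]

\section{Exponential convergence of the local approximations}\label{sec:local}

We use the decomposition of \cite{HBS}. For $j=1,\dots,M$, let $Q_j\subset Q_j^*$ be concentric
open cubes with sides $H_j<H_j^*$, and let $\delta_j:=H_j^*-H_j$. The subdomains
$\omega_j:=Q_j\cap\Omega$ cover $\Omega$, and $\omega_j^*:=Q_j^*\cap\Omega$ are the oversampling
domains. The functions $\chi_j\in W^{1,\infty}(\Omega)$ sum to one and satisfy
\[
 \operatorname{supp}\chi_j\subseteq\overline{\omega_j},\qquad 0\le\chi_j\le1,\qquad
 |\nabla\chi_j|\le C_\chi/\diam\omega_j .
\]
Let $V_j$ be the space of functions in $V$ that vanish outside $\omega_j^*$, and let
\[
 H_B(\omega_j^*):=\{u\in H^1_D(\omega_j^*):B_{\omega_j^*}(u,v)=0\text{ for all }v\in V_j\}.
\]
The local eigenproblem asks for $\lambda\in[0,\infty]$ and $\varphi\in H_B(\omega_j^*)$ such that
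\begin{equation}\label{eq:evp}
 a_{\omega_j^*}(\chi_j\varphi,\chi_j\psi)=\lambda\,a_{\omega_j^*}(\varphi,\psi)
 \qquad\text{for all }\psi\in H_B(\omega_j^*).
\end{equation}
Its eigenvalues $\lambda_{j,1}\ge\lambda_{j,2}\ge\dots$ are given by the min-max principle:
$\sqrt{\lambda_{j,N}}$ is the infimum of all $\varepsilon>0$ such that
\begin{equation}\label{eq:minmax}
 \norm{\chi_ju}_{a,\omega_j^*}\le\varepsilon\norm{u}_{a,\omega_j^*}
 \quad\text{on a closed subspace of $H_B(\omega_j^*)$ of codimension less than $N$.}
\end{equation}
This is all we use about them in this section.

From now on we drop the index $j$ in proofs and write
$\norm{\cdot}_a=\norm{\cdot}_{a,\omega^*}$. Define
\[
 \tau:=\delta/4,\qquad \rho(x):=\max\{0,\tau-\dist(x,Q)\},\qquad
 R:=\{x\in\Omega\setminus Q:\dist(x,Q)<\tau\}.
\]
The function $\rho$ is $1$-Lipschitz, has compact support in $Q^*$, and equals $\tau$ on
$\omega$. In $\Omega$, its gradient vanishes almost everywhere outside the ring $R$. The equation
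is used only in the following lemma.

\begin{lemma}[Weighted energy inequality]\label{lem:energy}
Let $u\in H_B(\omega^*)$, $k\ge0$ and $w:=e^{k\rho}u$. Then
\begin{equation}\label{eq:energy}
 \norm{w}_a^2\le\norm{u}_a^2+\big(\amax k^2+k\norm{\bb}_\infty\big)\norm{w}_R^2
 +\tfrac12\norm{\Div\bb}_\infty\norm{w}_{R\cup\omega}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $v:=(e^{2k\rho}-1)u$, extended by zero, is an admissible test function. By the
product rule,
\[
 A\nabla u\cdot\nabla v=A\nabla w\cdot\nabla w-A\nabla u\cdot\nabla u
 -k^2w^2A\nabla\rho\cdot\nabla\rho,\qquad
 u\nabla v=\tfrac12\nabla(uv)+kw^2\nabla\rho .
\]
Insert these into $B_{\omega^*}(u,v)=0$ and apply the divergence theorem to $uv\,\bb$ on
$\Omega$:
\[
 \norm{w}_a^2+\frac12\int_{\Gamma_O}uv\,\bb\cdot\bn
 =\norm{u}_a^2+\int_Rw^2\big(k^2A\nabla\rho\cdot\nabla\rho+k\,\bb\cdot\nabla\rho\big)
 -\frac12\int_{R\cup\omega}uv\Div\bb .
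\]
Since $0\le uv\le w^2$ and $\bb\cdot\bn\ge0$ on $\Gamma_O$, the claim follows.
\end{proof}

The second lemma is the standard Poincar\'e inequality on the cells of a grid. We include the
proof to cover cells that are cut by $\partial\Omega$.

\begin{lemma}[Cellwise Poincar\'e inequality]\label{lem:poincare}
There is $\gamma\ge1$, depending only on $\Omega$, with the following property. Let
$D\subseteq\Omega$ be measurable, let $h>0$, and let $U\subseteq\Omega$ be an open set containing
all points of $\Omega$ at distance less than $\gamma h$ from $D$. If $v\in H^1(U)$ and
$\int_{K\cap D}v=0$ for every cube $K$ of a Cartesian grid of width $h$, then
$\norm{v}_D\le\gamma h\norm{\nabla v}_U$.
\end{lemma}

\begin{proof}
There is $L=L(\Omega)\ge1$ such that, for every cube $K$ meeting $\Omega$, the set $K\cap\Omega$
lies in an open set $U_K\subseteq\Omega$ whose diameter and Poincar\'e constant are at most $Lh$.
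Indeed, if $K\subseteq\Omega$, take $U_K=K$. If $K$ meets $\partial\Omega$ and $h$ is small, then
near $K$ the domain is the region above a Lipschitz graph. Take for $U_K$ the image of a cylinder
of size comparable to $h$ under the bi-Lipschitz shear that maps a half-space onto this region.
For the remaining $h$, which are bounded below, take $U_K=\Omega$.

If $K$ meets $D$ and $\gamma>L$, then $U_K\subseteq U$, and the vanishing mean gives
\[
 \norm{v}_{K\cap D}=\min_{c\in\R}\norm{v-c}_{K\cap D}\le Lh\norm{\nabla v}_{U_K}.
\]
No point lies in more than $(2L+2)^d$ of the sets $U_K$. Squaring and summing proves the lemma
with $\gamma=L(2L+2)^{d/2}$.
\end{proof}

\begin{theorem}[Exponential convergence of local approximations]\label{th:main}
Let $\theta_j:=(H_j^*/\delta_j)^{(d-1)/d}$ and
\[
 C:=2+C_\chi\sqrt\alpha,\qquad c_j:=\frac1{24\gamma\theta_j\sqrt\alpha},\qquad
 N_j:=\big(12\gamma(\theta_j+\mu H_j^*)\big)^d .
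\]
Then
\[
 \sqrt{\lambda_{j,N}}\le C\,e^{-c_jN^{1/d}}\qquad\text{for all }N\ge N_j .
\]
\end{theorem}

\begin{proof}
Put $n:=N^{1/d}\geq12$ and
\[
 h:=\frac{3\theta\delta}{n},\qquad h_0:=\frac{2\diam\omega}{n},\qquad
 k:=\frac1{2\gamma h\sqrt\alpha},
\]
so that $k\tau=c_jn$. Since $\theta\delta\le H^*$ and $\diam\omega\le\sqrt3H^*$, the assumption
$N\ge N_j$ gives
\begin{equation}\label{eq:small}
 \gamma h\le\tau,\qquad \gamma h\mu\le\tfrac14,\qquad
 2\gamma h_0\le\tfrac13\diam\omega,\qquad (2\gamma h_0\mu)^2\le\tfrac13 .
\end{equation}

\emph{The conditions.} Consider those $u\in H_B(\omega^*)$ for which $w:=e^{k\rho}u$ has integral
zero over every cell cut out of $R$ by a grid of width $h$, and over every cell cut out of
$\omega$ by a grid of width $h_0$. The cubes of the first grid that meet $R$ lie in $Q^*$, within
distance $3\tau$ of $\partial Q^*$. Their number is therefore at most
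$6d\tau(H^*)^{d-1}h^{-d}=\frac{3d}2\,3^{-d}N\le N/3$. At most $(n/2+2)^d\le4N/9$ cubes of the
second grid meet $\omega$. So we have imposed fewer than $N$ continuous linear conditions on $u$.

\emph{The estimate.} We apply Lemma~\ref{lem:poincare} twice. First we take $v=w$, $D=R$ and
$U=\omega^*$, which is allowed because $\gamma h\le\tau$. Then we take $D=\omega$, $U=\Omega$ and
$v=\rho w/\tau$, which equals $w$ on $\omega$. This gives
\begin{equation}\label{eq:two}
 \norm{w}_R\le\gamma h\norm{\nabla w}_{\omega^*},\qquad
 \norm{w}_\omega\le\gamma h_0\big(\norm{\nabla w}_{\omega^*}+\tau^{-1}\norm{w}_R\big)
 \le2\gamma h_0\norm{\nabla w}_{\omega^*}.
\end{equation}
Insert \eqref{eq:two} into \eqref{eq:energy}, and use
$\amin\norm{\nabla w}_{\omega^*}^2\le\norm{w}_a^2$ and \eqref{eq:small}:
\[
 \norm{w}_a^2\le\norm{u}_a^2+\Big(\frac14+\frac{\gamma h\mu}2
 +\frac{(\gamma h\mu)^2+(2\gamma h_0\mu)^2}2\Big)\norm{w}_a^2
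 \le\norm{u}_a^2+\frac34\norm{w}_a^2 .
\]
Hence $\norm{w}_a\le2\norm{u}_a$. Finally, $w=e^{k\tau}u$ on the support of $\chi$, so
\[
 e^{k\tau}\norm{\chi u}_a=\norm{\chi w}_a
 \le\norm{w}_a+\frac{C_\chi\sqrt{\amax}}{\diam\omega}\norm{w}_\omega
 \le\Big(1+\frac{C_\chi\sqrt\alpha}3\Big)\norm{w}_a\le C\norm{u}_a .
\]
This is \eqref{eq:minmax} with $\varepsilon=Ce^{-c_jn}$.
\end{proof}

The proof of the main theorem is now complete. The next two remarks compare its constants with
those of \cite{HBS}.

\begin{remark}\label{rm:gamma}
The constant $\gamma$ does not depend on the subdomain, and no regularity of the intersection
$Q^*\cap\Omega$ was used. It can be taken to depend only on $d$ in two cases. If $\Omega$ is
convex, choose $U_K=K\cap\Omega$; a convex set has Poincar\'e constant at most $1/\pi$ times its
diameter \cite{Beb}. If $\partial\Omega\cap Q^*\subseteq\Gamma_D$, which includes interior
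subdomains, extend $w$ by zero to $Q^*$ and choose $U_K=K$.
\end{remark}

\begin{remark}\label{rm:constants}
Neither $C$ nor $c_j$ depends on $\bb$, whereas the prefactor in \cite[Remark~3.6]{HBS} grows with
the P\'eclet number. For fixed diffusion and geometry and $\Div\bb=0$, the threshold grows like
$\norm{\bb}_\infty^d$ instead of $\norm{\bb}_\infty^{d^2/(d-1)}$.

The explicit bound of that remark also follows. It has slope $(2e\Theta+1)^{-1}$, a prefactor of at
least $\widetilde C\sqrt\alpha$, and a threshold of at least $(e\Theta s^{d/(d-1)})^d$, where
$\widehat C,\widetilde C$ are unspecified constants independent of the coefficients and
\[
 \Theta=\widehat C\theta\Big(\frac{2\amax+1}{\amin}\Big)^{1/2},\qquad
 s=\frac\delta4\Big(\frac{H^*}\delta\Big)^{1/d}
 \Big(\frac{2\norm{\Div\bb}_\infty+\norm{\bb}_\infty^2(1+\amin^{-1})}{2\amax+1}\Big)^{1/2}.
\]
Take $\widehat C=72\gamma$. Then $\Theta\ge24\gamma\theta\sqrt\alpha$ and
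$\Theta s\ge12\gamma\mu H^*$, so $c_j\ge1/\Theta$ and $N_j^{1/d}\le2\Theta\max\{1,s\}$.
Theorem~\ref{th:main} therefore covers every $N$ above their threshold with $N^{1/d}\ge2\Theta$.
For $N^{1/d}<2\Theta$, their exponential factor exceeds $1/2$. In this range, the single condition
$\int_\omega u=0$ gives $\sqrt{\lambda_{j,N}}\le1+C_\chi C_P\sqrt\alpha$ for $N\ge2$, where $C_P$
is the constant in the Poincar\'e inequality
$\norm{u}_\omega\le C_P\diam(\omega)\norm{\nabla u}_{\omega^*}$ for such $u$. So their bound
holds with $\widetilde C=2+C_\chi(1+2C_P)$. The index $N=1$ has to be excluded, since
$\lambda_{j,1}=\infty$ when $H_B(\omega_j^*)$ contains the constants.
\end{remark}

\section{Global convergence of MS-GFEM}\label{sec:global}

The other convergence statements of \cite{HBS} follow from Theorem~\ref{th:main} by standard
arguments, which we give for completeness. As in \cite{HBS}, we now assume that the method is
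well defined. Precisely, $\Gamma_D$ has positive measure, so that
$\norm{\cdot}_a:=\norm{\cdot}_{a,\Omega}$ is a norm on $V$; the problems for $B$ on $V$ and on
each $V_j$ are well posed; and $a_{\omega_j^*}(u,v)+a(\chi_ju,\chi_jv)$ is an inner product on
$H_B(\omega_j^*)$ equivalent to that of $H^1(\omega_j^*)$. The last condition holds, for example,
if $\omega_j^*$ is a Lipschitz domain and $\chi_j$ is not constant.

With respect to this inner product, the form $a(\chi_j\cdot,\chi_j\cdot)$ has the min-max values
$\lambda_{j,N}/(1+\lambda_{j,N})$. They tend to zero by Theorem~\ref{th:main}. The form is
therefore compact, and \eqref{eq:evp} has eigenfunctions $\varphi_{j,i}$ that are orthogonal for
both of its forms. Choose $n_j$ such that $\lmax:=\max_j\lambda_{j,n_j+1}$ is finite. Projecting
$y\in H_B(\omega_j^*)$ orthogonally onto the span of $\varphi_{j,1},\dots,\varphi_{j,n_j}$ gives a
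function $\phi_j$ with
\begin{equation}\label{eq:localerr}
 \norm{\chi_j(y-\phi_j)}_a\le\sqrt{\lambda_{j,n_j+1}}\,\norm{y}_{a,\omega_j^*}.
\end{equation}
This is the local error estimate \cite[Theorem~3.4]{HBS}.

Let $S:=\operatorname{span}\{\chi_j\varphi_{j,i}:j\le M,\ i\le n_j\}$. For $v\in V$, define
$\pi_jv\in V_j$ by $B(v-\pi_jv,\cdot)=0$ on $V_j$, and put $Tv:=\sum_j\chi_j\pi_jv$. The MS-GFEM
approximation of $v$ is the function $Gv\in Tv+S$ with $B(v-Gv,\cdot)=0$ on $S$; the method
computes $u^G=Gu^e$. Let $\kappa$ and $\kappa^*$ be the largest numbers of sets $\omega_j$ and
$\omega_j^*$, respectively, that contain a common point. Applying \eqref{eq:localerr} to
$y=(v-\pi_jv)|_{\omega_j^*}$ and setting $z_j:=\chi_j(y-\phi_j)$ and $z:=\sum_jz_j$, we obtain
\begin{equation}\label{eq:split}
 v-Tv-z\in S,\qquad
 \norm{z}_a^2\le\kappa\sum_j\norm{z_j}_a^2
 \le E(v)^2:=\kappa\lmax\sum_j\norm{v-\pi_jv}_{a,\omega_j^*}^2 .
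\end{equation}
We need two further facts. The divergence theorem gives, for $v\in V$,
\begin{equation}\label{eq:garding}
 B(v,v)\ge\norm{v}_a^2+\frac12\int_\Omega v^2\Div\bb .
\end{equation}
The inequalities of Sobolev and H\"older give, for $p\in V_j$ and a constant $C_\Omega$ depending
only on $\Omega$ and $\Gamma_D$,
\begin{equation}\label{eq:friedrichs}
 \norm{p}_\Omega\le C_\Omega\norm{\nabla p}_{L^{2d/(d+2)}(\Omega)}
 \le C_\Omega|\omega_j^*|^{1/d}\norm{\nabla p}_\Omega .
\end{equation}
Let $C_B$ be the norm of $B$ on $(V,\norm{\cdot}_a)$, and let
$H^*_{\max}:=\max_j\diam\omega_j^*$. The next theorem corresponds to \cite[Theorem~3.8]{HBS},
with the coercivity constant displayed.

\begin{theorem}[Quasi-optimal global convergence]\label{th:global}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $B(v,v)\ge c_0\norm{v}_a^2$ on $V$ for some $c_0>0$ (if $\Div\bb\ge0$, one can take
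$c_0=1$);
\item[(ii)] $c_0:=1/2$, and $\lmax$ and $H^*_{\max}$ are sufficiently small in terms of
$\Omega$, $\Gamma_D$, $A$, $\bb$ and upper bounds for $\kappa^*$, $C_\chi$ and
$\max_j(\diam\omega_j^*/\diam\omega_j)$.
\end{enumerate}
Then $G$ is well defined, and $\norm{v-Gv}_a\le c_0^{-1}C_BE(v)$ for all $v\in V$.
\end{theorem}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:claim}
 B(e,e)\ge c_0\norm{e}_a^2\quad\text{whenever $e\in V$ and $B(e,\cdot)=0$ on $S$.}
\end{equation}
Indeed, taking $e\in S$ shows that the finite-dimensional system defining $Gv$ is nonsingular.
For $e=v-Gv$, we have $e-z\in S$ by \eqref{eq:split}, so
$c_0\norm{e}_a^2\le B(e,z)\le C_B\norm{e}_aE(v)$.

In case (i), \eqref{eq:claim} is immediate. In case (ii), we use a compactness argument in the
manner of Schatz \cite{Schatz}. Suppose that \eqref{eq:claim} fails for spaces $S_i$ and functions
$e_i$ with $\norm{e_i}_a=1$, along a sequence of decompositions with $\lmax,H^*_{\max}\to0$ and
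the stated upper bounds. A subsequence of $(e_i)$ converges weakly in $V$ and strongly in
$L^2(\Omega)$ to some $e$, and $e\ne0$ by \eqref{eq:garding}.

Let $v\in V$ solve $B(v,\cdot)=(f,\cdot)_{L^2}$ with $f\in L^2(\Omega)$. For small $H^*_{\max}$,
\eqref{eq:garding} and \eqref{eq:friedrichs} give $B(p,p)\ge\frac12\norm{p}_a^2$ on $V_j$. Taking
$p=\pi_jv$ and using \eqref{eq:friedrichs} again, we find, with constants independent of $i$,
\[
 \norm{\chi_j\pi_jv}_a\lesssim\norm{\pi_jv}_a\lesssim H^*_{\max}\norm{f}_{\omega_j^*}.
\]
Thus $\norm{Tv}_a\to0$ and $E(v)\to0$. By \eqref{eq:split}, the distance from $v$ to $S_i$ tends
to zero, so $B(e,v)=0$. Such $v$ are dense in $V$, because the global problem is well posed and
$L^2(\Omega)$ is dense in $V'$. Hence $B(e,\cdot)=0$ and $e=0$, a contradiction.
\end{proof}

\subsection{Iterative MS-GFEM}

The MS-GFEM iteration is $u^{(i+1)}:=u^{(i)}+G(u^e-u^{(i)})$. Let $C_F\le C_\Omega$ be the smallest
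constant such that $\norm{p}_\Omega\le C_FH_j^*\norm{\nabla p}_\Omega$ for all $j$ and all
$p\in V_j$. Put $P:=C_F\max_jH_j^*\norm{\bb}_\infty/\amin$, which is $C_F$ times the P\'eclet
number of the oversampling domains. The following theorem corresponds to
\cite[Corollary~3.9 and Theorem~3.10]{HBS}.

\begin{theorem}[Convergence of the MS-GFEM iteration]\label{th:iteration}
If $\Div\bb=0$, then
\begin{equation}\label{eq:contraction}
 \norm{v-Gv}_a\le(1+P)^2\sqrt{\kappa\kappa^*\lmax}\,\norm{v}_a\qquad\text{for all }v\in V.
\end{equation}
If $B$ is coercive, in particular if $\Div\bb=0$, then for every $\vartheta\in(0,1)$ the numbers
$n_j$ can be chosen such that $\norm{v-Gv}_a\le\vartheta\norm{v}_a$ on $V$. Consequently,
$\norm{u^{(i+1)}-u^e}_a\le\vartheta\norm{u^{(i)}-u^e}_a$ for all $i\geq0$ and every $u^{(0)}\in V$.
\end{theorem}

\begin{proof}
Let $\Div\bb=0$. Integration by parts gives $B(y,p)=a(y,p)+\int_\Omega p\,\bb\cdot\nabla y$ for
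$y,p\in V$. If $p\in V_j$ vanishes outside a set $D$, it follows that
\begin{equation}\label{eq:localB}
 |B(y,p)-a(y,p)|\le P\norm{y}_{a,D}\norm{p}_a .
\end{equation}
For $e=v-Gv$, we obtain from \eqref{eq:garding}, \eqref{eq:split} and \eqref{eq:localB} that
\[
 \norm{e}_a^2\le B(e,z)\le(1+P)\sum_j\norm{e}_{a,\omega_j}\norm{z_j}_a\le(1+P)\norm{e}_aE(v).
\]
For $p=\pi_jv$, we have
$\norm{p}_a^2\le B(p,p)=B(v,p)\le a(v,p)+P\norm{v}_{a,\omega_j^*}\norm{p}_a$, and hence
\[
 \norm{v-p}_{a,\omega_j^*}^2
 \le\norm{v}_{a,\omega_j^*}^2+2P\norm{v}_{a,\omega_j^*}\norm{p}_a-\norm{p}_a^2
 \le(1+P^2)\norm{v}_{a,\omega_j^*}^2 .
\]
Summing over $j$ gives $E(v)\le(1+P)\sqrt{\kappa\kappa^*\lmax}\,\norm{v}_a$, which proves
\eqref{eq:contraction}.

For a general coercive $B$, we have $\norm{\pi_jv}_a\le c_0^{-1}C_B\norm{v}_a$, so
Theorem~\ref{th:global} gives $\norm{v-Gv}_a\le C'\sqrt{\lmax}\,\norm{v}_a$ with $C'$ independent
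of the $n_j$. By Theorem~\ref{th:main}, $C'\sqrt{\lmax}\le\vartheta$ once all $n_j$ are large
enough. The last claim follows from $u^{(i+1)}-u^e=(I-G)(u^{(i)}-u^e)$.
\end{proof}

\section{Conclusions}

The decay of the MS-GFEM eigenvalues for convection-diffusion follows from one weighted energy
inequality and Poincar\'e's inequality on grid cells. The proof also shows how the velocity field
acts on the bound: it determines how fine the grids must be before the lower-order terms can be
absorbed, and it affects neither the slope nor the prefactor. The argument does not reach the
exponent $1/(d-1)$ known for pure diffusion, and we have not considered discretizations or the
limit of vanishing diffusion.

\end{document}
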